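\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dH}{d_{\mathrm{H}}}
\DeclareMathOperator*{\avg}{avg}

\title{Robustness to Open-Loop Model Error\\ Is a Directed-Information Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
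\maketitle

\begin{abstract}
A simulator is often validated by replaying fixed action sequences and is then used to design a feedback policy. The $\mathcal P$-type uncertainty set of Huang, Liang and Yang describes this situation: it contains every decision process that lies within $\xi$ of a nominal one under each fixed action sequence. We show that robustness to this set is equivalent to a limit on feedback. For every non-Markovian process, under total variation (TV) or KL divergence, a policy can rely on the nominal model until it has used about $\log(1/\xi)$ nats of directed information, and faces the worst case from then on. For Markovian nominal models we find the exact long-horizon robust value under TV, KL and $\chi^2$. The formula contains Shannon's distortion-rate function as a special case. We also prove that robust planning is PSPACE-hard at every fixed TV radius below $1/2$, even for a Markovian nominal model. Finally, we show that feedback determines the cost of offline learning. Under TV, open-loop data suffice at the tight rate $1/(\xi\epsilon^2)$. Under KL, we give upper and lower bounds whose exponents match up to a constant, and which are doubly exponential in the horizon in the worst case.
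\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Robust RL, Offline RL, Non-Markovian Decision Processes, Directed Information}

\section{Introduction}

Policies in reinforcement learning (RL) are often trained in one environment and deployed in another. Robust RL \citep{iyengar,nilim} accounts for the mismatch by optimizing against the worst model in an {\it uncertainty set}. The usual sets bound the error of each one-step transition. In a non-Markovian process this is a separate condition at every history, which is hard to test. A more direct test is to apply one action sequence to both the simulator and the real system and compare the distributions of their outputs.

\citet{hly} initiated the study of learning in robust non-Markovian processes, and their {\it $\mathcal P$-type} uncertainty set is the set of all models that pass this test. They gave dual formulas for the robust value and offline guarantees of order $1/\sqrt N$. Two difficulties remain. (i) The set constrains {\it open-loop} behavior, while the agent acts in {\it closed loop}. Its constraints couple different branches of the history tree, and it has not been known which policies are robust to it. (ii) The existing dual formulas account only for changes to the last observation (Remark~\ref{rem:dual}), and the existing KL guarantee depends on a dual variable of unspecified size. This leaves a basic question.

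{\it Q: What does {\bf open-loop accuracy} of a model guarantee about {\bf closed-loop performance}, and what does it cost to compute and learn the best guarantee?}

{\bf Our contributions.} We answer the question in terms of the directed information \citep{massey} from the observations to the actions.
\begin{itemize}[topsep=0pt,leftmargin=10pt]
\item {\bf An equivalence between robustness and limited feedback.} The robust value of any policy is sandwiched between its values in an information-limited control problem with two nearby budgets, both about $\log(1/\xi)$ nats (Theorem~\ref{thm:main}). No structure is assumed on the process, the reward or the policy. As a consequence, $N$ open-loop experiments can certify $\log N$ nats of feedback in total and no more (Corollary~\ref{cor:cert}).

\item {\bf Exact limits and hardness for Markovian nominal models.} We prove a coding theorem for the robust value at radius $e^{-\kappa H}$, where $H$ is the horizon (Theorem~\ref{thm:limit}). At a fixed radius, TV and KL asymptotically allow nothing better than open-loop or worst-case control, whereas $\chi^2$ can retain nearly all the benefit of feedback. Planning is PSPACE-hard at a fixed TV radius (Theorem~\ref{thm:pspace}).

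\item {\bf Upper and lower bounds for offline learning.} We derive exact dual forms and new simulation lemmas. Under TV they give a weaker coverage condition, which an open-loop behavior policy can satisfy. Under KL the sample complexity is $\exp(\Theta(K^*\xi/\epsilon))$ up to polynomial factors, where $\log K^*$ is the worst-case information used by an optimal policy (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\end{itemize}

\section{Related Work}

{\bf Robust and offline RL.} The closest work is \citet{hly}, from which we take the uncertainty set, the type-II concentrability coefficient and the learning algorithm. That algorithm follows the double pessimism principle of \citet{blanchet}. Non-rectangular robust Markov decision processes (MDPs) are known to be NP-hard \citep{wiesemann}. Clipped concentrability coefficients of a different form appear in \citet{shichi}, and the sensitivity of divergence balls to rare events is studied by \citet{duchi}.

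{\bf Control with limited information.} Directed information is used as a cost in MDPs \citep{tanaka} and in dynamic rational inattention \citep{steiner}. It characterizes the communication rate needed for control up to a logarithmic gap \citep{atay}. \citet{pacelli} and \citet{eysenbach} argue that policies using few bits are more robust, and \citet{kasa} relates robust and capacity-limited filtering in linear models. \citet{graumoya} and \citet{melo} combine information costs with model uncertainty as separate ingredients. In our setting no information cost is imposed. It arises from the uncertainty set, and we prove that limiting information is necessary as well as sufficient.

{\bf Adaptive and non-adaptive tests.} It is well known in cryptography that systems which look alike to non-adaptive tests may be easy to separate adaptively \citep{maurer}. In the other direction, bounds on max-information transfer non-adaptive guarantees to adaptive data analysis \citep{dwork}. The lower bound in Theorem~\ref{thm:main} is a sequential form of that change of measure.

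\section{Preliminaries}

{\bf Notations.} Logarithms are natural unless a base is shown. We write $\TV(q,p)=\frac12\|q-p\|_1$, $\chi^2(q\|p)=\sum(q-p)^2/p$ and $\dH(q,p)=\|\sqrt q-\sqrt p\|_2$. The symbol $D$ stands for one of TV, KL and $\chi^2$. In all three cases $\dH^2\le 2D$ for probability distributions.

\subsection{Non-Markovian Decision Processes}

The action set $\Ac$ and the observation set $\Oc$ are finite. At step $h=1,\dots,H$ the agent takes $a_h$ and then observes $o_h$. Let $x_h=(a_1,o_1,\dots,a_h,o_h)$, $\tau_h=(x_{h-1},a_h)$ and $z=x_H$. We write $z\sim\ab$ if the actions in $z$ form the sequence $\ab\in\Ac^H$. A sum over $\tau$ runs over all $\tau_h$ and all $h$.

A {\it model} $Q$ is a family of kernels $Q(\cdot|\tau_h)\in\Delta(\Oc)$. A {\it policy} $\pi$ is a family of kernels $\pi(\cdot|x_{h-1})\in\Delta(\Ac)$. Set
\[
Q(x_h)=Q(\tau_{h+1})=\prod_{j\le h}Q(o_j|\tau_j),\qquad \pi(x_h)=\pi(\tau_h)=\prod_{j\le h}\pi(a_j|x_{j-1}).
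\]
The trajectory has law $Q^\pi(z)=\pi(z)Q(z)$, with expectation $\E_Q^\pi$. The reward $R(z)\in[0,1]$ is known. A {\it reference} is a distribution $\nu\in\Delta(\Ac^H)$, viewed as an open-loop policy. A single sequence $\ab$ is a special case.

\subsection{Robust RL}

Given a nominal model $P$ and a radius $\xi>0$, the $\mathcal P$-type uncertainty set and the robust values are
\[
B_\xi(P)=\{Q: D(Q^{\ab}\|P^{\ab})\le\xi\ \text{ for all }\ab\in\Ac^H\},\qquad
V_\xi^\pi(P)=\min_{Q\in B_\xi(P)}\E_Q^\pi R,\qquad V^*_\xi(P)=\max_\pi V_\xi^\pi(P).
\]
As in the programs that \citet{hly} dualize, $Q$ ranges over all models. Under TV we call every model {\it admissible}. Under KL and $\chi^2$, a model $Q$ is admissible if $Q(z)=0$ whenever $P(z)=0$. For every reference,
\begin{equation}\label{eq:linear}
D(Q^\nu\|P^\nu)=\sum_{\ab}\nu(\ab)\,D(Q^{\ab}\|P^{\ab}).
\end{equation}

\subsection{The Information Used by a Policy}

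The information that $\pi$ has used by step $h$, relative to a reference $\nu$, is
\[
\imath_h=\log\frac{\pi(\tau_h)}{\nu(\tau_h)}.
\]
Its mean is smallest when $\nu$ is the law of the actions under $P^\pi$, and then
\[
\E_P^\pi\,\imath_H=\sum_{h=1}^H I(o_{1:h-1};a_h\mid a_{1:h-1}),
\]
the directed information from observations to actions. The worst-case analogue, a form of maximal leakage \citep{issa}, is $\log K(\pi)$, where
\[
K(\pi)=\sum_{\ab}\max_{z\sim\ab}\pi(z)\le|\Ac|^{H-1}.
\]
For a deterministic policy, $K(\pi)$ is the number of action sequences it can produce.

\section{Robust Values under General Non-Markovian Decision Processes}

\subsection{An Information-Limited Control Problem}

Let $G^\pi$ be the value of $\pi$ when an adversary chooses all remaining observations:
\[
G^\pi(z)=R(z),\qquad G^\pi(\tau)=\min_o G^\pi(\tau,o),\qquad G^\pi(x)=\sum_a\pi(a|x)\,G^\pi(x,a).
\]
Under TV the minimum is over all $o$. Under KL it is over the support of $P(\cdot|\tau)$. For a reference $\nu$ and a number $K\ge1$, let
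\[
\sigma=\min\{h:\pi(\tau_h)>K\nu(\tau_h)\}
\]
be the first step at which $\imath_h$ exceeds $\log K$. If there is no such step, put $\sigma=\infty$ and $\tau_\sigma=z$. The {\it information-limited value} of $\pi$ is
\[
W^\pi(K)=\sup_\nu\ \E_P^\pi\big[G^\pi(\tau_\sigma)\big].
\]
In this problem the environment follows the nominal model until the agent has used $\log K$ nats, and is adversarial afterwards. The definition does not involve $\xi$.

\subsection{Theoretical Guarantee}

\begin{theorem}\label{thm:main}
Let $0<\xi\le1$. Under TV let $\Lambda=1$. Under KL let $\Lambda=\max\{1,\log(1/p_{\min})\}$, where $p_{\min}$ is the smallest positive value of $P(z)$. Then for every nominal model, reward and policy, and every $K\ge1$,
\[
W^\pi(K)-4\sqrt{K\xi}\ \le\ V_\xi^\pi(P)\ \le\ W^\pi(\Lambda/\xi).
\]
\end{theorem}

For $\xi\le\epsilon^2/16$, take $K=\epsilon^2/(16\xi)$, so that the error term is $\epsilon$. Under TV the two budgets then differ by $2\log(4/\epsilon)$ nats, regardless of $H$, $|\Ac|$ and $|\Oc|$. Under KL they differ by a further $\log\Lambda$ nats. This is $O(\log H)$ when the positive one-step probabilities are bounded below.

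{\it Proof sketch.} For the lower bound, we write the information-limited value as the mean of a statistic of open-loop data with second moment at most $2K$. Such a mean changes little over $B_\xi(P)$. For the upper bound, the minimax theorem reduces the $|\Ac|^H$ constraints to their average under one reference. Under that reference the budget is exceeded with probability at most $1/K$, so the adversary can afford to take over whenever this happens. The full proof is in Appendix~\ref{app:main}.

The theorem also has a consequence for standard RL. Fix $\pi$. An {\it $N$-episode certificate} runs $N$ open-loop episodes in an unknown model, choosing each sequence in the light of the earlier episodes, and outputs a number $\hat v$. We require that $\hat v\le\E_Q^\pi R$ hold with probability at least $0.9$ in every model $Q$.

\begin{corollary}\label{cor:cert}
Let $W^\pi$ be the information-limited value of $P$ under TV.

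(i) When run in $P$, every $N$-episode certificate outputs $\hat v\le W^\pi(10N)$ with probability at least $0.8$.

(ii) If $\epsilon^2N\ge1$, some $N$-episode certificate, when run in $P$, outputs $\hat v\ge W^\pi(\epsilon^2N)-9\epsilon$ with probability at least $0.9$.
\end{corollary}

Thus, without assumptions on the real system, each doubling of the open-loop data certifies one more bit of feedback over the whole episode.

\section{Robust Values with a Markovian Nominal Model}

\subsection{The Long-Horizon Limit}

Let $P$ be a time-homogeneous MDP with state space $\Oc$, a fixed initial state $o_0$, and all transition probabilities at least $p_0>0$. Let $R=S_H/H$, where $S_n=\sum_{h\le n}r(o_{h-1},a_h,o_h)$ and $0\le r\le1$. Write $\ell_n=\log(Q(x_n)/P(x_n))$. For $\lambda\ge0$ define
\begin{align*}
\Phi_n(\lambda)&=\max_{o_0}\ \sup_{\pi,\nu}\ \E_P^\pi[S_n-\lambda\imath_n],\\
\Psi_n(\lambda)&=\max_{o_0}\ \sup_{\pi,\nu}\ \min_Q\ \E_Q^\pi[S_n-\lambda\imath_n+\lambda\ell_n],
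\end{align*}
where $\nu$ must be positive wherever $\pi$ is. Both sequences are subadditive, so $\Phi=\lim\Phi_n/n$ and $\Psi=\lim\Psi_n/n$ exist. Here $\Phi(\lambda)$ is the optimal average reward when directed information costs $\lambda$ per nat, and $\Psi(0)$ is the optimal average reward against adversarial transitions. Let $v_{\rm ol}$ be the optimal long-run average reward of open-loop control in $P$. Put
\[
g=\Psi(0)\ \text{ under TV and KL},\qquad g=\sup_{\lambda\ge0}\Psi(\lambda)\ \text{ under }\chi^2.
\]

\begin{theorem}\label{thm:limit}
(i) If $\xi=e^{-(\kappa+o(1))H}$ with $\kappa>0$, then under each of TV, KL and $\chi^2$,
\[
\lim_{H\to\infty}V^*_\xi(P)=v(\kappa):=\inf_{\lambda\ge0}\big\{\lambda\kappa+\max\{\Phi(\lambda),g\}\big\}.
\]

(ii) If $\xi$ is fixed, then under TV and KL, $\limsup_{H}V^*_\xi(P)\le\max\{v_{\rm ol},\Psi(0)\}$.

(iii) If $\xi$ is fixed, then under $\chi^2$, $\lim_H V^*_\xi(P)=\sup_{\lambda\ge0}\Psi(\lambda)$.
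\end{theorem}

{\it Proof sketch.} A near-optimal policy spends its $\kappa H$ nats in a first phase, where the nominal model is reliable, and earns $g$ per step in a second phase. Under TV and KL the adversary controls the second phase completely. Under $\chi^2$, each further nat used by the agent allows the adversary one nat of log-likelihood ratio. For the $\chi^2$ converse, the adversary keeps track of this balance and varies its multiplier $\lambda$ with it, in the spirit of \citet{blackwell}. See Appendix~\ref{app:limit}.

\begin{remark}
Let the states $o_h=(c_h,b_h)\in\{0,1\}^2$ be i.i.d., with $c_h$ a fair bit and $b_h=0$ independently with probability $p$. Let the reward at step $h$ be $b_h\one\{a_h=c_{h-1}\}$. Then $\Psi(0)=0$ and $v_{\rm ol}=(1-p)/2$. Fano's inequality, which is tight for independent noisy copying, gives
\[
\Phi(\lambda)=\max_{0\le d\le1/2}\{(1-p)(1-d)-\lambda(\log2-h_2(d))\},
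\]
where $h_2$ is the binary entropy in nats. Under TV and KL we obtain $v(\kappa)=(1-p)(1-d(\kappa))$, where $d(\kappa)$ is Shannon's distortion-rate function of a fair bit. At a fixed radius the value is asymptotically at most $1/2$.

Under $\chi^2$, take exact copying, a uniform reference and $\lambda=1/\log(1/p)$. This gives
\[
g\ge-\lambda\log2-\lambda\log\big(p+(1-p)e^{-1/\lambda}\big)\ge1-\frac{2\log2}{\log(1/p)},
\]
which is close to the nominal optimum when $p$ is small.
\end{remark}

\subsection{Computational Hardness}

We now allow arbitrary finite-horizon MDPs. With a rectangular TV set, robust planning is solved by dynamic programming. The $\mathcal P$-type set behaves differently.

\begin{theorem}\label{thm:pspace}
Fix a rational $\xi\in(0,1/2)$ and use TV. Given an MDP $P$ with two actions, a horizon in unary and a $\{0,1\}$-valued reward on the last state, it is PSPACE-hard to approximate $V^*_\xi(P)$ to within an inverse-polynomial additive error.
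\end{theorem}

{\it Proof sketch.} The agent writes down a play of a game against chance, including the chance moves. At one random position it must copy a coin tossed by the environment. To be robust, its action sequence must reveal almost nothing about that position. This forces it to toss nearly fair coins at all positions, and hence to play the game honestly. See Appendix~\ref{app:pspace}.

\section{Robust Offline RL}

\subsection{Algorithm Design}

We return to general non-Markovian processes. The nominal model $P$ lies in a known class $\Theta$. The data are $N$ independent trajectories from $P^\rho$, where $\rho$ is a behavior policy. Let $\mathcal N$ be the least size of a family of functions $F\ge0$ with $\sum_zF(z)\le1+1/N$ such that every $P'\in\Theta$ satisfies $P'^\rho\le F$ for some member $F$. Thus $\mathcal N$ is at most the bracketing number of $\Theta$ at scale $1/N$. Put $\beta=1+\log(2\mathcal N/\delta)$.

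We use the algorithm of \citet{hly}. Let $\Cc\subseteq\Theta$ consist of the models whose log-likelihood is within $\beta$ of the supremum, and output
\[
\hat\pi\in\arg\max_\pi\ \inf_{P'\in\Cc}V^\pi_\xi(P').
\]

\subsection{Theoretical Guarantee}

{\bf Clipped concentrability.} Let $\pi^*$ be an optimal robust policy. The type-II coefficient of \citet{hly} and its clipped version for a reference $\nu$ are
\[
C=\sum_\tau P(\tau)\frac{\pi^*(\tau)^2}{\rho(\tau)},\qquad
C_\nu=\sum_\tau P(\tau)\frac{\min\{\pi^*(\tau),\nu(\tau)/\xi\}^2}{\rho(\tau)}\le C.
\]
Clipping discounts the histories at which $\pi^*$ has used more than $\log(1/\xi)$ nats.

\begin{theorem}\label{thm:upper}
(i) Under TV there is a reference $\nu^*$, depending only on $P,R,\xi$ and $\pi^*$, such that with probability at least $1-\delta$,
\[
V^*_\xi(P)-V_\xi^{\hat\pi}(P)\le6\sqrt{HC_{\nu^*}\beta/N}.
\]
For the open-loop behavior policy $\rho=\nu^*$, the bound is at most $6H\sqrt{\beta/(\xi N)}$.

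(ii) Under KL, let $K^*=K(\pi^*)$. Then $\hat\pi$ is $\epsilon$-optimal with probability at least $1-\delta$ once
\[
N\ge144\,HC\beta\,\epsilon^{-2}\exp(4K^*\xi/\epsilon).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Consider learners that return an $\epsilon$-optimal robust policy with probability at least $2/3$ in each of two given MDPs.

(i) Under TV, for $\xi\le1/16$ and $\epsilon\le1/8$, there are two MDPs with $O(1)$ states and actions and $H=O(\log(1/\xi))$ for which a learner that runs only open-loop episodes needs $N=\Omega(1/(\xi\epsilon^2))$.

(ii) Under KL, for all $\xi>0$, $\epsilon\le1/12$ and $H,|\Ac|\ge2$, there are two MDPs with $O(|\Ac|)$ states and $K^*=|\Ac|^{H-1}$ for which every learner needs
\[
N\ge\frac1{18\epsilon}\exp\Big(\frac{K^*\xi}{6\epsilon}\Big).
\]
This holds for a behavior policy with $C\le2H$, and even with online access.
\end{theorem}

The KL bounds of \citet{hly} contain a factor $\exp(1/\eta^*)$, where $\eta^*$ is a lower bound on their dual variables. Part (ii) shows that no factor polynomial, or even singly exponential, in $H$ can take its place. Both theorems are proved in Appendix~\ref{app:learning}.

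\section{Conclusion}

Open-loop accuracy $\xi$ supports about $\log(1/\xi)$ nats of feedback. This principle characterizes the $\mathcal P$-type robust value of a general process, gives its exact limit for MDPs with positive transitions, and explains the cost of planning and learning. We have not treated the history-rectangular ($\mathcal T$-type) sets of \citet{hly}. We also leave open whether planning at a fixed radius remains PSPACE-hard at constant accuracy.

\newpage
\appendix
\noindent{\LARGE\bf Appendices}

\section{Technical Lemmas}

We identify models and policies with the vectors $(Q(z))_z$ and $(\pi(z))_z$, as in the sequence form of \citet{stengel}. A vector $Q\ge0$ is a model if and only if $\langle\pi,Q\rangle=1$ for every deterministic policy $\pi$. To see sufficiency, change the action of such a policy at one history $x_{H-1}$ that it reaches. This shows that $\sum_oQ(x_{H-1},a,o)$ does not depend on $a$. Call this sum $Q(x_{H-1})$ and induct on $H$. In particular, the admissible models form a polytope.

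\subsection{Reduction to a Single Reference}

\begin{lemma}\label{lem:minimax}
Fix $\pi$ and $v$. Suppose that for every reference $\nu$ there is an admissible $Q$ with $D(Q^\nu\|P^\nu)\le\xi$ and $\E_Q^\pi R\le v$. Then $V_\xi^\pi(P)\le v$.
\end{lemma}

\begin{proof}
The admissible models with $\E_Q^\pi R\le v$ form a compact convex set. On this set \eqref{eq:linear} is continuous, convex in $Q$ and linear in $\nu$. By the minimax theorem, a single $Q$ in the set has $D(Q^\nu\|P^\nu)\le\xi$ for all $\nu$. This $Q$ lies in $B_\xi(P)$.
\end{proof}

\subsection{Dual Forms of Robust Values}

Call a real function $u$ on histories {\it consistent} if $u(x)=\sum_au(x,a)$ and $u(\tau,o)=u(\tau)$. Linear combinations of policies are consistent, and a nonnegative consistent function is a multiple of a policy. A function $t$ on $\Ac^H$ extends to a consistent function by summing over the remaining actions. For consistent $u$ and any model $Q$, backward induction gives
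\begin{equation}\label{eq:cons}
\sum_{z\text{ extending }x}Q(z|x)\,u(z)=u(x),
\end{equation}
where $Q(z|x)$ is the product of the kernels of $Q$ after $x$.

\begin{proposition}\label{prop:dual}
Let $f(z)=\pi(z)R(z)$.

(i) Under TV, with $t_u(\ab)=\max_{z\sim\ab}(u(z)-f(z))_+$,
\[
V^\pi_\xi(P)=\max_{u\ge0\text{ consistent}}\Big\{\langle P,\min(f,u)\rangle-\xi\sum_{\ab}t_u(\ab)\Big\}.
\]

(ii) Under KL, $V^\pi_\xi(P)=\sup_{t>0}\{U(\emptyset)-\xi\sum_{\ab}t(\ab)\}$, where
\[
U(z)=f(z),\qquad U(\tau)=-t(\tau)\log\sum_oP(o|\tau)e^{-U(\tau,o)/t(\tau)},\qquad U(x)=\sum_aU(x,a).
\]
\end{proposition}

\begin{proof}
(i) The primal program minimizes $\langle f,Q\rangle$ over $Q\ge0$. Its constraints are $\langle\pi',Q-P\rangle=0$ for all deterministic $\pi'$, and $\sum_{z\sim\ab}(Q(z)-P(z))_+\le\xi$ for all $\ab$. Linear programming duality gives
\[
V^\pi_\xi(P)=\max_{u,\ t\ge0}\ \min_{Q\ge0}\ \sum_z\big[fQ-u\,(Q-P)+t\,(Q-P)_+\big](z)-\xi\sum_{\ab}t(\ab),
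\]
where $u$ ranges over linear combinations of policies. The summand at $z$ is bounded below in $Q(z)$ exactly when $t(z)\ge u(z)-f(z)$. Its minimum is then attained at $Q(z)=0$ or $Q(z)=P(z)$, and equals $P(z)\min(f(z),u(z))$. So $t=t_u$ is optimal. By \eqref{eq:cons} the objective becomes
\[
u(\emptyset)-\langle P,(u-f)_+\rangle-\xi\sum_{\ab}t_u(\ab).
\]
It remains to make $u$ nonnegative. Put $u'(\emptyset)=u(\emptyset)_+$ and proceed down the tree. Since $u'(x)\le u(x)_+\le\sum_au(x,a)_+$, we can split $u'(x)$ among the actions so that $0\le u'(x,a)\le u(x,a)_+$. As $f\ge0$, we have $(u'-f)_+\le(u-f)_+$. Hence replacing $u$ by $u'$ does not decrease the objective.

(ii) The model $P$ is strictly feasible, so Lagrange duality holds on the admissible polytope. The dual function is continuous, so we may restrict to $t>0$. By the chain rule,
\[
\sum_{\ab}t(\ab)\,\KL(Q^{\ab}\|P^{\ab})=\sum_\tau t(\tau)Q(\tau)\,\KL\big(Q(\cdot|\tau)\|P(\cdot|\tau)\big).
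\]
Minimizing over the kernels backwards in time with the Gibbs variational formula gives the recursion.
\end{proof}

\begin{remark}\label{rem:dual}
The formulas of \citet{hly} differ from these because the constraints linking their multipliers across time are dropped in the last step of their derivation. If the reward does not depend on the last observation, both of their formulas return the nominal value for every $\xi$. The robust value is smaller, for example, when the reward is an earlier fair bit. Their TV simulation lemma is nevertheless true, and follows from Lemma~\ref{lem:simtv}.
\end{remark}

\subsection{Simulation Lemmas}

For models $P$ and $P'$, let $e(\tau)=\TV(P(\cdot|\tau),P'(\cdot|\tau))$.

\begin{lemma}\label{lem:simtv}
Under TV, for every $P$ and $\pi$ there is a reference $\nu$ such that, for every $P'$,
\[
V^\pi_\xi(P)-V^\pi_\xi(P')\le\sum_\tau P(\tau)\min\{\pi(\tau),\nu(\tau)/\xi\}\,e(\tau).
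\]
The left side is also at most $\TV(P^\pi,P'^\pi)$.
\end{lemma}

\begin{proof}
Let $u$ be optimal for $P$ in Proposition~\ref{prop:dual}(i), and put $t=t_u$ and $w=\min(f,u)$. Since $V_\xi^\pi(P)\ge0$ and $\langle P,w\rangle\le1$, we have $\sum_{\ab}t(\ab)\le1/\xi$. So $t\le\nu/\xi$ for some reference $\nu$. Using the same $u$ for $P'$ gives
\[
V^\pi_\xi(P)-V^\pi_\xi(P')\le\langle P-P',w\rangle.
\]
The second claim follows because $0\le w\le\pi$.

For the first claim, let $w'(x)=\sum_{z\text{ extending }x}P'(z|x)w(z)$. Telescoping $\sum_{x_h}P(x_h)w'(x_h)$ over $h$ gives
\[
\langle P-P',w\rangle=\sum_\tau P(\tau)\sum_o\big(P(o|\tau)-P'(o|\tau)\big)\,w'(\tau,o).
\]
We have $0\le w\le\pi$ and $u-t\le w\le u$. By \eqref{eq:cons}, $w'(\tau,o)$ therefore lies in both $[0,\pi(\tau)]$ and $[u(\tau)-t(\tau),u(\tau)]$. So the inner sum is at most $\min\{\pi(\tau),t(\tau)\}\,e(\tau)$.
\end{proof}

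\begin{lemma}\label{lem:simkl}
Under KL, for all $P,P',\pi$ and $\lambda>0$,
\[
V^\pi_\xi(P)-V^\pi_\xi(P')\le\frac{K(\pi)\xi}{\lambda}+e^\lambda\sum_\tau P(\tau)\pi(\tau)e(\tau).
\]
\end{lemma}

\begin{proof}
Let $Q'\in B_\xi(P')$ attain $V_\xi^\pi(P')$. We build a model $Q$ as follows. At $\tau$, draw $o$ from $Q'(\cdot|\tau)$ and accept it with probability $\min\{1,P(o|\tau)/P'(o|\tau)\}$. At the first rejection, emit instead an observation drawn in proportion to $(P(\cdot|\tau)-P'(\cdot|\tau))_+$, and follow $P$ from then on. For each fixed $\ab$, this procedure is a Markov kernel that maps $Q'^{\ab}$ to $Q^{\ab}$ and $P'^{\ab}$ to $P^{\ab}$. By data processing, $Q\in B_\xi(P)$.

Let $\varphi(z)$ be the probability that some observation along $z$ is rejected. Then $Q\ge(1-\varphi)Q'$, so
\[
V_\xi^\pi(P)\le\E_Q^\pi R\le V_\xi^\pi(P')+\E_{Q'}^\pi\varphi.
\]
Decomposing by the first rejection gives $\E_{P'}^\pi\varphi\le\sum_\tau P(\tau)\pi(\tau)e(\tau)$. The terms $Q'\log(Q'/P')-Q'+P'$ are nonnegative, so
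\[
\KL(Q'^\pi\|P'^\pi)\le\sum_{\ab}\max_{z\sim\ab}\pi(z)\,\KL(Q'^{\ab}\|P'^{\ab})\le K(\pi)\xi.
\]
The Donsker--Varadhan inequality now gives $\lambda\E_{Q'}^\pi\varphi\le K(\pi)\xi+(e^\lambda-1)\E_{P'}^\pi\varphi$. Finally, $e^\lambda-1\le\lambda e^\lambda$.
\end{proof}

\section{MLE Analysis}

The following argument is standard \citep{zhang,liu}. We include it to fix the constants.

\begin{lemma}\label{lem:mle}
With probability at least $1-\delta$, we have $P\in\Cc$, and for every $P'\in\Cc$ and every function $w\ge0$,
\[
\sum_\tau P(\tau)w(\tau)e(\tau)\le6\Big(\frac{H\beta}{N}\sum_\tau P(\tau)\frac{w(\tau)^2}{\rho(\tau)}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For each $F$ in the family defining $\mathcal N$, let $X_F$ be the sum of $\log(F/P^\rho)$ over the data, and let $A_F=\sum_z\sqrt{F(z)P^\rho(z)}$. Then $\E e^{X_F}\le e$ and $\E e^{X_F/2}=A_F^N$. By Markov's inequality, with probability at least $1-\delta$ every $F$ satisfies
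\[
X_F\le\beta\qquad\text{and}\qquad X_F/2\le N\log A_F+\beta.
\]
The first inequality gives $P\in\Cc$. If $P'\in\Cc$ and $P'^\rho\le F$, then $X_F\ge-\beta$, so $1-A_F\le3\beta/(2N)$. Hence $\dH^2(F,P^\rho)\le4\beta/N$. Also $\dH^2(F,P'^\rho)\le1/N$, and therefore $\dH(P'^\rho,P^\rho)\le3\sqrt{\beta/N}$.

Fix $h$. Compare both $P^\rho(\tau_h)P(o|\tau_h)$ and $P^\rho(\tau_h)P'(o|\tau_h)$ with $P'^\rho(\tau_h)P'(o|\tau_h)$. The triangle inequality, data processing and $\TV\le\dH$ give
\[
\big(\E_P^\rho\,e(\tau_h)^2\big)^{1/2}\le2\dH(P'^\rho,P^\rho)\le6\sqrt{\beta/N}.
\]
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:cert}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf Lower bound.} Fix $\nu$ and $K$, and let $Z_h=\pi(x_h)/\nu(x_h)$. Define $Y=\sum_{h=1}^{H+1}Y_h$ by
\[
Y_h=\one\{\sigma\ge h\}\,Z_{h-1}\!\!\sum_{a:\ \pi(x_{h-1},a)>K\nu(x_{h-1},a)}\!\!\pi(a|x_{h-1})\,G^\pi(x_{h-1},a)\qquad(h\le H),
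\]
and $Y_{H+1}=\one\{\sigma>H\}Z_HR(z)$. Each $Y_h$ is a nonnegative function of $x_{h-1}$. Before time $\sigma$ we have $\pi\le K\nu$. So, for every model $Q$, a change of measure from $\nu$ to $\pi$ gives
\[
\E_Q^\nu\Big[\sum_{j\ge h}Y_j\,\Big|\,x_{h-1}\Big]=\one\{\sigma\ge h\}\,Z_{h-1}\,\E_Q^\pi\big[G^\pi(\tau_\sigma)\mid x_{h-1}\big]\le K.
\]
Consequently
\begin{equation}\label{eq:Y}
\E_Q^\nu Y=\E_Q^\pi G^\pi(\tau_\sigma),\qquad
\E_Q^\nu Y^2\le2\sum_h\E_Q^\nu\Big[Y_h\sum_{j\ge h}Y_j\Big]\le2K\,\E_Q^\nu Y\le2K.
\end{equation}
Now let $Q\in B_\xi(P)$. It is admissible, so $\E_Q^\pi R\ge\E_Q^\pi G^\pi(\tau_\sigma)=\E_Q^\nu Y$. By \eqref{eq:linear}, $\dH^2(Q^\nu,P^\nu)\le2\xi$. The Cauchy--Schwarz inequality gives
\[
|\E_P^\nu Y-\E_Q^\nu Y|\le\dH(Q^\nu,P^\nu)\Big(\sqrt{\E_P^\nu Y^2}+\sqrt{\E_Q^\nu Y^2}\Big)\le4\sqrt{K\xi}.
\]
Thus $\E_Q^\pi R\ge\E_P^\pi G^\pi(\tau_\sigma)-4\sqrt{K\xi}$. Take the supremum over $\nu$.

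{\bf Upper bound.} Let $K=\Lambda/\xi$ and fix $\nu$. Let $Q$ follow $P$ at the steps $h<\sigma$, and emit an observation minimizing $G^\pi(\tau_h,o)$ at the steps $h\ge\sigma$. This model is admissible, and $\E_Q^\pi R=\E_P^\pi G^\pi(\tau_\sigma)\le W^\pi(K)$. Summing over the histories at which the budget is first exceeded,
\[
P^\nu(\sigma\le H)=\sum_h\sum_{\tau_h:\,\sigma=h}\nu(\tau_h)P(\tau_h)\le\frac1K\,P^\pi(\sigma\le H)\le\frac1K.
\]
The laws $Q^\nu$ and $P^\nu$ agree on $\{\sigma=\infty\}$, so they give the same mass to $\{\sigma\le H\}$. Under KL we also have $\log(Q(z)/P(z))\le\Lambda$. Hence, under either divergence, $D(Q^\nu\|P^\nu)\le\Lambda/K=\xi$. Lemma~\ref{lem:minimax} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
(i) Theorem~\ref{thm:main} with $\xi=1/(10N)$ gives $Q\in B_\xi(P)$ with $\E_Q^\pi R\le W^\pi(10N)$. Coupling the episodes one at a time shows that the laws of the data in $P$ and $Q$ are within $0.1$ in TV. Now apply the guarantee of the certificate in $Q$.

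(ii) Let $K=\epsilon^2N$, and choose $\nu$ within $(9-2\sqrt{20})\epsilon$ of the supremum in $W^\pi(K)$. Draw the $N$ action sequences from $\nu$, and output the sample mean of $Y$ minus $\sqrt{20}\,\epsilon$. By \eqref{eq:Y} and Chebyshev's inequality, in every model $Q$ the sample mean is within $\sqrt{20}\,\epsilon$ of $\E_Q^\pi G^\pi(\tau_\sigma)$ with probability at least $0.9$. Since $\E_Q^\pi G^\pi(\tau_\sigma)\le\E_Q^\pi R$, this is a certificate. Taking $Q=P$ gives the stated bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

\subsection{Block Estimates}

Given a history, the continuations of a policy, a reference and a model are again a policy, a reference and a model. The quantities $S$, $\imath$ and $\ell$ add over consecutive blocks. Letting the minimizer respond block by block shows that $\Psi_n$ is subadditive, and conditioning on the first block does the same for $\Phi_n$. Both lie in $[0,n]$. Hence $\Phi_n\ge n\Phi$ and $\Psi_n\ge n\Psi$. Put $c_\lambda=1+2\lambda\log(1/p_0)$.

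\begin{lemma}\label{lem:block}
(a) $\Psi_n(\lambda)\le n\Psi(\lambda)+c_\lambda$.

(b) There are an $n$-step policy, which may depend on the initial state, and a reference, which does not, such that $\E_Q^\pi[S_n-\lambda\imath_n+\lambda\ell_n]\ge n\Psi(\lambda)-c_\lambda-1$ for every $Q$ and every initial state.

(c) $\inf_\lambda\Phi(\lambda)\le v_{\rm ol}\le\sup_\lambda\Psi(\lambda)$.
\end{lemma}

\begin{proof}
Define $\underline\Psi_n$ like $\Psi_n$, but with the worst initial state. The minimizer can force that state in one step, and $\E\,\imath_1\ge0$. Therefore
\[
\Psi_{n+1}(\lambda)\le1+\lambda\log(1/p_0)+\underline\Psi_n(\lambda).
\]
Take a near-optimal pair $(\pi,\nu)$ for each initial state, and replace the references by their average. This increases $\imath_n$ by at most $\log|\Oc|\le\log(1/p_0)$. Up to an arbitrarily small error, the resulting pair guarantees
\[
\underline\Psi_n(\lambda)-\lambda\log(1/p_0)\ge\Psi_{n+1}(\lambda)-c_\lambda
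\]
from every initial state. This proves (b). Repeating the pair in consecutive blocks gives $n\Psi(\lambda)\ge\Psi_{n+1}(\lambda)-c_\lambda$. Together with $\Psi_1\le1$, this proves (a).

For (c), let $b_n$ be the best expected $n$-step reward over initial states and action sequences. It is subadditive, and $v_{\rm ol}=\lim b_n/n$. With $I=\E_P^\pi\imath_n=\KL(P^\pi\|P^\nu)$, Pinsker's inequality gives
\[
\E_P^\pi S_n-\lambda I\le b_n+n\sqrt{I/2}-\lambda I\le b_n+n^2/(8\lambda).
\]
So $\Phi(\lambda)\le b_n/n+n/(8\lambda)$. Let $\lambda\to\infty$ and then $n\to\infty$.

For the other inequality, let $\pi=\nu$ play the sequence attaining $b_n$, so that $\imath_n=0$. Two copies of the nominal chain can be coupled with probability at least $p_0$ at each step. Hence the current reward plus the nominal reward-to-go varies by at most $2/p_0$ as a function of the next state. Let $d_h=\KL(Q(\cdot|\tau_h)\|P(\cdot|\tau_h))$. Telescoping and Pinsker's inequality give
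\[
\E_Q^\pi[S_n+\lambda\ell_n]\ge b_n+\sum_{h\le n}\E_Q^\pi\Big[\lambda d_h-\frac2{p_0}\sqrt{d_h/2}\Big]\ge b_n-\frac{n}{2\lambda p_0^2}.
\]
Thus $\Psi(\lambda)\ge v_{\rm ol}-1/(2\lambda p_0^2)$.
\end{proof}

\subsection{The Converse}

We show that $\limsup V^*_\xi(P)\le v(\kappa)$ for every $\kappa\ge0$. The case $\kappa=0$ includes a fixed radius. Since $V_\xi^*$ is nonincreasing in $\xi$, we may assume $\xi\le1$.

Fix $\lambda\ge0$ and a block length $n$, and let $m=\lfloor H/n\rfloor$. Fix any $\pi$ and $\nu$. All the bounds below are uniform in $\pi$ and $\nu$. Define a reference $\bar\nu$ block by block: given the past actions, its law for the next block is the average of the conditional law of $\nu$ and the uniform law on $\Ac^n$. (Where that conditional law is undefined, choose it arbitrarily.) Then $\nu(x_{jn})\le2^m\bar\nu(x_{jn})$ for $j\le m$. In this subsection $\imath$ is taken relative to $\bar\nu$, so it grows by at most $\log(2|\Ac|^n)$ in each block.

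{\bf TV and KL.} Let $K=\Lambda/\xi$. Since $p_{\min}\ge p_0^H$, we have $\log K=(\kappa+o(1))H$. Define $\sigma$ from $\pi,\nu$ and $K$, and let $J=\min\{m,\lceil\sigma/n\rceil\}$. As $\sigma>(J-1)n$,
\[
\imath_{Jn}\le\log K+m\log2+\log(2|\Ac|^n)=:B.
\]
The event $\{J>j\}$ is determined by $x_{jn}$. Applying the definition of $\Phi_n$ to each of the first $J$ blocks gives
\[
\E_P^\pi S_{Jn}\le\Phi_n(\lambda)\,\E_P^\pi J+\lambda B.
\]
After block $J$, the adversary can hold the expected reward of each full block to $\Psi_n(0)$. Hence $H\,G^\pi(\tau_\sigma)\le S_{Jn}+(m-J)\Psi_n(0)+2n$. By Theorem~\ref{thm:main},
\[
H\,V_\xi^\pi(P)\le m\max\{\Phi_n(\lambda),\Psi_n(0)\}+\lambda B+2n.
\]
Divide by $H$, let $H\to\infty$ and then $n\to\infty$, and take the infimum over $\lambda$.

{\bf The $\chi^2$ divergence.} Let $\zeta^*=\log(m2^mp_0^{-n}/\xi)>0$, and define
\[
F(\zeta)=\begin{cases}\lambda\sqrt H+\lambda(\zeta^*-\zeta),&\zeta\le\zeta^*,\\ \lambda\sqrt H\,e^{-(\zeta-\zeta^*)/\sqrt H},&\zeta>\zeta^*.\end{cases}
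\]
Then $F\ge0$, $0\le-F'\le\lambda$, and $F'$ is $(\lambda/\sqrt H)$-Lipschitz.

We construct $Q$ block by block. After $j$ blocks, let $\zeta_j=\imath_{jn}-\ell_{jn}$ and $\lambda_j=-F'(\zeta_j)$. Call the next block {\it active} if $Q^\pi(x_{jn})>0$ and $\zeta_j>\zeta^*$. In an active block, $Q$ is the minimizer in the definition of $\Psi_n(\lambda_j)$ against the continuations of $\pi$ and $\bar\nu$. In all other blocks, and after step $mn$, $Q$ follows $P$.

{\it The constraint.} Let $L_h=e^{\ell_h}$. This ratio is unchanged in an inactive block. In an active block its square is multiplied by a factor whose conditional mean under $P^\nu$ is at most $p_0^{-n}$. Therefore
\begin{align*}
\chi^2(Q^\nu\|P^\nu)=\E_P^\nu L_H^2-1
&\le p_0^{-n}\sum_{j<m}\E_P^\nu\big[L_{jn}^2\one\{\text{block }j+1\text{ is active}\}\big]\\
&\le p_0^{-n}2^m\sum_{j<m}\E_Q^\pi\big[e^{-\zeta_j}\one\{\zeta_j>\zeta^*\}\big]\le\xi.
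\end{align*}
The second inequality uses $\nu\le2^m\bar\nu$ and the identity $\bar\nu PL^2=\pi Qe^{\ell-\imath}$.

{\it The reward.} Write $\Delta$ for increments over block $j+1$, and condition on $x_{jn}$ under $Q^\pi$. In an inactive block, $\lambda_j=\lambda$ and $\Delta\ell=0$. In an active block, we apply Lemma~\ref{lem:block}(a) at $\lambda_j\le\lambda$. In both cases
\[
\E[\Delta S-\lambda_j\Delta\zeta]\le M:=\max\{\Phi_n(\lambda),\ ng+c_\lambda\}.
\]
Each of $X=\Delta\imath$ and $X=\Delta\ell$ is bounded above by a constant independent of $H$ and satisfies $\E e^{-X}\le1$. Hence $\E(\Delta\zeta)^2\le C_n$ for a constant $C_n$ independent of $H$. Taylor's formula gives $\Delta F\le-\lambda_j\Delta\zeta+\lambda(\Delta\zeta)^2/\sqrt H$, so
\[
\E[\Delta S+\Delta F]\le M+\lambda C_n/\sqrt H.
\]
Sum over the blocks, and use $\zeta_0=0$ and $F\ge0$:
\[
\E_Q^\pi S_H\le\lambda\zeta^*+mM+\lambda(1+C_n)\sqrt H+n.
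\]
By Lemma~\ref{lem:minimax}, the right side bounds $H\,V_\xi^\pi(P)$. We have $\zeta^*/H\to\kappa+(\log2)/n$. Taking limits as before proves the converse.

For $\kappa=0$, Lemma~\ref{lem:block}(c) gives $v(0)\le\max\{v_{\rm ol},g\}$. Under $\chi^2$ this maximum is $g$. This proves part (ii) and the upper bound in part (iii).

\subsection{Achievability}

{\bf Step 1: achievable pairs.} Let $\Sc$ be the set of pairs $(x,y)$ with the following property. For every $\eta>0$ and all large $k$, there are a $k$-step policy and a reference such that, from every initial state,
\begin{equation}\label{eq:good}
P^\pi\big(\imath_k\le(x+\eta)k,\ S_k\ge(y-\eta)k\big)\ge1-\eta.
\end{equation}
Concatenation shows that $\Sc$ is convex. We claim that $\sup_{\Sc}(y-\lambda x)\ge\Phi(\lambda)$ for every $\lambda\ge0$.

Take $(s_n,\pi_n,\nu_n)$ within $1$ of the supremum in $\Phi_n(\lambda)$, where $s_n$ is the initial state and $\nu_n$ is the law of the actions. Then $0\le\E\,\imath_n\le n\log|\Ac|$. Along a subsequence, $(\E\,\imath_n,\E S_n)/n$ converges to a pair $(x,y)$ with $y-\lambda x=\Phi(\lambda)$.

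For a large $n$ in the subsequence, use the following policy. Repeat a fixed action until the state is $s_n$, run $\pi_n$ for $n$ steps, and start again. Each wait has mean at most $1/p_0$. Let the reference alternate runs of the fixed action, of length $d\ge0$ with probability $2^{-d-1}$, with independent blocks from $\nu_n$. The probability it gives to the realized actions is at least that of their actual division into waits and blocks. So $\imath_k$ is at most the sum of the log-ratios of the blocks plus $(d+1)\log2$ for each wait of length $d$.

The cycles between successive starts of $\pi_n$ are i.i.d., with mean length in $[n,n+1/p_0]$. By the law of large numbers, as $k\to\infty$, we have $\imath_k/k\le\E\,\imath_n/n+O(1/n)$ and $S_k/k\ge\E S_n/n-O(1/n)$ with probability tending to one. Hence $(x,y)\in\Sc$, which proves the claim.

{\bf Step 2: time sharing.} Let $\kappa>0$. On the convex hull of $\Sc\cup\{(0,g)\}$, the supremum of $y-\lambda x$ is at least $\max\{\Phi(\lambda),g\}$. The point $(0,g)$ satisfies $x<\kappa$. By Lagrange duality, the supremum of $y$ over the points of the hull with $x<\kappa$ is at least $v(\kappa)$. So it suffices to prove
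\begin{equation}\label{eq:target}
\liminf_H V_\xi^*(P)\ge\alpha y+(1-\alpha)g\qquad\text{whenever }(x,y)\in\Sc,\ \alpha\in[0,1],\ \alpha x<\kappa.
\end{equation}

{\bf Step 3: the policy.} Choose $\eta>0$ with $\alpha(x+\eta)<\kappa$. Choose $\lambda$ with $\Psi(\lambda)\ge g-\eta$, taking $\lambda=0$ under TV and KL. For the first $k=\lfloor\alpha H\rfloor$ steps, use a pair $(\pi_1,\nu_1)$ from \eqref{eq:good}. For the remaining steps, use the pair $(\pi_2,\nu_2)$ from Lemma~\ref{lem:block}(b). Let $\pi$ be the resulting policy and $\nu=\nu_1\times\nu_2$. Let $E$ be the event in \eqref{eq:good}. On $E$ we have $\pi_1\le K\nu_1$ with $K=e^{(x+\eta)k}$, and $K\xi\to0$.

Let $Q\in B_\xi(P)$. Then
\[
\Big(\sqrt{Q^\pi(E)}-\sqrt{P^\pi(E)}\Big)^2\le\sum_{x_k\in E}\pi_1(x_k)\Big(\sqrt{Q(x_k)}-\sqrt{P(x_k)}\Big)^2\le K\dH^2(Q^\nu,P^\nu)\le2K\xi.
\]
So $Q^\pi(E)\ge1-\eta-o(1)$. Let $S',\imath',\ell'$ be the increments over the second phase. Lemma~\ref{lem:block}(b), applied given $x_k$, shows that
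\[
\E_Q^\pi[\one_ES']\ge Q^\pi(E)(H-k)(g-\eta)-c_\lambda-1-\lambda\,\E_Q^\pi[\one_E(\ell'-\imath')].
\]
The last term vanishes under TV and KL. Under $\chi^2$, put $L=Q(z)/P(z)$. Since $L^2\le2+2(L-1)^2$,
\[
\E_Q^\pi\big[\one_Ee^{\ell_k+\ell'-\imath'}\big]\le\sum_z\one_E\,\pi_1(x_k)\,\nu_2(a_{k+1:H})\,P(z)L^2\le2+2K\chi^2(Q^\nu\|P^\nu)\le2+2K\xi.
\]
Also $\E_Q^\pi e^{-\ell_k}\le1$. Using $s\le e^s$ in both bounds and adding them gives $\E_Q^\pi[\one_E(\ell'-\imath')]\le3+2K\xi$. Rewards are nonnegative, so in all three cases
\[
\E_Q^\pi S_H\ge Q^\pi(E)\big[k(y-\eta)+(H-k)(g-\eta)\big]-O(1),
\]
uniformly over $Q\in B_\xi(P)$. Letting $H\to\infty$ and then $\eta\to0$ proves \eqref{eq:target}, and hence part (i).

For the lower bound in part (iii), use Step 3 with $k=0$. Then $E$ is the sure event, $K=1$, and $3+2K\xi$ is still a constant. \qed

\section{Proof of Theorem~\ref{thm:pspace}}\label{app:pspace}

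For a CNF formula $\phi$ with $m$ clauses in the variables $e_1,y_1,\dots,e_n,y_n$, let
\[
\mathrm{val}=\max_{e_1}\E_{y_1}\cdots\max_{e_n}\E_{y_n}\one\{\phi\text{ is satisfied}\},
\]
where the $y_i$ are fair bits. It is PSPACE-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le1/2$. This follows by applying the Cook--Levin reduction to the public-coin protocol of \citet{shamir}; see \citet{condon}.

{\bf The MDP.} Let $H=2n$, and read the actions as an assignment $\ab=(e_1,y_1,\dots,e_n,y_n)$. The first observation shows a uniform pair $(i,j)\in[n]\times[m]$. The observation just before the action $y_i$ also shows a fresh fair coin $c$. The last observation is {\it win} if $y_i=c$ and $\ab$ satisfies clause $j$, and {\it lose} otherwise. The reward is $\one\{\text{win}\}$. The state need only record the time, $i$, $j$, the coin and two flags, so the MDP has polynomial size.

{\bf Completeness.} Suppose $\mathrm{val}=1$. Let $\pi$ choose the $e_h$ by a winning strategy. It chooses each $y_h$ by a private fair coin, except that it copies the first coin it is shown just before such a move. Then $\E_P^\pi R=1$. Only $2^n$ action sequences can occur, and $\pi(z)\le2^{-(n-1)}$ for every $z$, so $K(\pi)\le2$. For $Q\in B_\xi(P)$,
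\[
\E_Q^\pi R\ge1-\sum_{\ab}\max_{z\sim\ab}\pi(z)\,\TV(Q^{\ab},P^{\ab})\ge1-2\xi.
\]

{\bf Soundness.} Suppose $\mathrm{val}\le1/2$, and fix any $\pi$. Define
\[
\mu_{ij}(\ab)=P^\pi(\text{actions }\ab,\text{ win}\mid i,j),\qquad\mu=\avg_{i,j}\mu_{ij},\qquad d=\avg_{i,j}\|\mu_{ij}-\mu\|_1.
\]
Let $q(\ab)$ be the fraction of pairs $(i,j)$ with $\mu_{ij}(\ab)>\mu(\ab)$, and let $\eta=\min\{2\xi,1-2\xi\}$. Let $Q$ follow $P$, except that it changes win to lose with probability
\[
k_{ij}(\ab)=2\xi+\eta\big(\one\{\mu_{ij}(\ab)>\mu(\ab)\}-q(\ab)\big)\in[0,1].
\]
For a fixed $\ab$, each pair $(i,j)$ wins with probability at most $1/2$, and $\avg_{i,j}k_{ij}(\ab)=2\xi$. So $Q\in B_\xi(P)$, and
\begin{equation}\label{eq:sound}
V_\xi^\pi(P)\le\sum_{\ab}\avg_{i,j}\mu_{ij}(\ab)\big(1-k_{ij}(\ab)\big)=(1-2\xi)\|\mu\|_1-\frac{\eta d}2\le1-2\xi-\eta\gamma,
\end{equation}
where $\gamma=1-\|\mu\|_1+d/2$. It remains to bound $\gamma$ from below.

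First, $\mu_{ij}$ gives no mass to assignments that falsify clause $j$. So $\mu$ gives them mass at most $\avg_i\|\mu_{ij}-\mu\|_1$. Summing over $j$,
\begin{equation}\label{eq:sat}
\mu(\phi\text{ is satisfied})\ge\|\mu\|_1-md\ge1-(2m+1)\gamma.
\end{equation}

Second, the chance moves are nearly fair under $\mu$. For a measure $\mu'$ on assignments, let $B_i(\mu')=\sum_w|\mu'(w0)-\mu'(w1)|$, where $w$ ranges over the prefixes that end just before $y_i$. Given $(i,j)$, the coin $c$ is independent of $w$, and winning requires $y_i=c$. Hence $\mu_{ij}(w0)$ and $\mu_{ij}(w1)$ are both at most $\frac12P^\pi(w\mid i,j)$. This implies
\[
|\mu_{ij}(w0)-\mu_{ij}(w1)|\le P^\pi(w\mid i,j)-\mu_{ij}(w0)-\mu_{ij}(w1).
\]
So $B_i(\mu_{ij})\le1-\|\mu_{ij}\|_1$, and $B_i(\mu)\le1-\|\mu_{ij}\|_1+\|\mu_{ij}-\mu\|_1$. Averaging over $j$ and summing over $i$,
\[
\sum_iB_i(\mu)\le n(1-\|\mu\|_1+d)\le2n\gamma.
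\]

Let $\mathrm{val}(w)\in[0,1]$ be the value of the game after the prefix $w$. Follow the sum $\sum_w\mu(w)\mathrm{val}(w)$ over the prefixes of a given length, as the length grows from $0$ to $2n$. It starts at $\|\mu\|_1\mathrm{val}\le1/2$. It does not increase at a move $e_i$, and it increases by at most $B_i(\mu)/2$ at the move $y_i$. Therefore
\[
\mu(\phi\text{ is satisfied})\le1/2+n\gamma.
\]
Together with \eqref{eq:sat}, this gives $\gamma\ge1/(2(n+2m+1))$. By \eqref{eq:sound},
\[
V_\xi^*(P)\le1-2\xi-\frac{\eta}{2(n+2m+1)},
\]
which is below the completeness bound by an inverse polynomial. \qed

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower}}\label{app:learning}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:mle}. Since $P\in\Cc$,
\[
V_\xi^{\hat\pi}(P)\ge\inf_{P'\in\Cc}V_\xi^{\hat\pi}(P')\ge\inf_{P'\in\Cc}V_\xi^{\pi^*}(P').
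\]
So it suffices to bound $V_\xi^{\pi^*}(P)-V_\xi^{\pi^*}(P')$ for every $P'\in\Cc$.

(i) Let $\nu^*$ be the reference that Lemma~\ref{lem:simtv} gives for $\pi^*$. Apply Lemma~\ref{lem:mle} with $w=\min\{\pi^*,\nu^*/\xi\}$. If $\rho=\nu^*$, then $w^2/\rho\le\pi^*/\xi$, so $C_{\nu^*}\le H/\xi$.

(ii) Lemmas~\ref{lem:simkl} and~\ref{lem:mle} give the bound $K^*\xi/\lambda+6e^\lambda\sqrt{HC\beta/N}$. Take $\lambda=2K^*\xi/\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both parts use the same construction. The first action selects one of two arms. Each of $o_1,\dots,o_{H-1}$ shows the selected arm and a fresh uniform symbol $c_h\in\Ac$. If $a_{h+1}\ne c_h$, the process moves to an absorbing state with reward $0$. Otherwise $o_H$ is the outcome of the arm, and determines the reward.

Let $K=|\Ac|^{H-1}$. Every fixed action sequence reaches the outcome with probability $1/K$. A deterministic {\it copying policy}, which selects an arm and then copies each symbol, always reaches it and has $K(\pi)=K$.

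(i) Take $|\Ac|=2$, and choose $H$ so that $1/(16\xi)<K\le1/(8\xi)$. The arms pay $1$ with probabilities $\frac12+2\epsilon$ and $\frac12-2\epsilon$, and pay $0$ otherwise. The two instances swap the arms.

The copying policy for the better arm has robust value at least $\frac12+2\epsilon-K\xi$. Lowering both probabilities by $K\xi$ gives a model in $B_\xi(P)$. So a policy that selects the worse arm with probability $q$ has robust value at most $\frac12+2\epsilon-K\xi-4\epsilon q$. An $\epsilon$-optimal policy therefore has $q\le1/4$, and identifies the instance.

Each open-loop episode contributes $O(\epsilon^2/K)$ to the KL divergence between the two laws of the data. By the chain rule and Pinsker's inequality, $N=\Omega(K/\epsilon^2)=\Omega(1/(\xi\epsilon^2))$.

(ii) Arm 2 pays $1-3\epsilon$ with certainty. In the instance $P_0$, arm 1 pays $1$ with certainty. In the instance $P_1$, it pays $0$ with probability $p=6\epsilon\exp(-K\xi/(6\epsilon))$, and pays $1$ otherwise. Let $q$ be the probability that a policy selects arm 1.

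Models in a KL ball respect the nominal support. So in $P_0$ the copying policy for arm 1 has robust value $1$, and $\epsilon$-optimality forces $q\ge2/3$. In $P_1$ the copying policy for arm 2 has robust value $1-3\epsilon$. Raise the failure probability of arm 1 from $p$ to $6\epsilon$. Under any fixed sequence this costs at most $K^{-1}\,6\epsilon\log(6\epsilon/p)=\xi$ in KL divergence. Hence the robust value of the policy in $P_1$ is at most $1-3\epsilon-3\epsilon q$, and $\epsilon$-optimality forces $q\le1/3$.

An $\epsilon$-optimal policy thus identifies the instance. However the episodes are collected, the two laws of the data are within $Np$ in TV. So $Np\ge1/3$, which is the stated bound. In both instances a copying policy is optimal, so $K^*=K$. The behavior policy that selects a uniform arm and then copies has $C=2H$.
\end{proof}

\end{document}
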